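# TALLY: Minimax Byzantine SGD for Lipschitz Convex Losses with Any Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed *stochastic gradient descent* (SGD) uses $n$ workers to divide the variance of the gradient by $n$. If $f$ workers are Byzantine and $n=2f+1$, no rule that aggregates a single round of gradients retains this gain. We show that, in high dimension, SGD as a whole does.

We consider a convex $G$-Lipschitz loss on a domain of radius $R$. Correct workers draw independent unbiased gradients, with total variance at most $V$ and variance at most $\lambda$ in any direction. The adversary knows the past and the current round, but not future samples. We propose TALLY, a deterministic algorithm that is given these bounds. For every $n>2f$, its expected error after $T=\Omega(\log^2 n)$ rounds is

$$\mathcal O\left(R\sqrt{\frac1T\Big(G^2+\frac Vn+\lambda\log\frac n{n-2f}\Big)}\right).$$

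On a Euclidean ball, TALLY runs in polynomial time and, in sufficiently high dimension, is minimax optimal up to an absolute constant. For isotropic noise in dimension $d\ge n\log n$, it attains the rate of fault-free averaging even when $n=2f+1$. The restriction on the adversary is necessary: against one that knows future samples, the term $V/n$ becomes at least $V/(n-2f)$.

**Keywords and phrases** Byzantine failures, Stochastic convex optimization, Breakdown point, Minimax rate

## 1 Introduction

Large models are trained by many workers because the average of many noisy gradients is more accurate than any one of them. With $d$ coordinates of variance $\sigma^2$, averaging reduces the error from $\sigma\sqrt d$ to $\sigma\sqrt{d/n}$. A single Byzantine worker controls the average, however, so the server usually replaces it with a robust *gradient aggregation rule* (GAR) [3].

Boussetta, El-Mhamdi, Guerraoui, Maurer and Rouault [4] designed such a rule, AKSEL, with linear time complexity and the optimal breakdown point $n>2f$. Its error bound is at least of order $\sigma\sqrt d$, whatever the number of workers. They closed by asking whether the error of averaging can be reached. They expected this to cost either breakdown point or computation.

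For a rule that sees one round of gradients, computation does not help. Peng and Neykov [18] proved that, even for Gaussian data, the squared error is at least of order $\sigma^2d/(n-2f)$. At $n=2f+1$, the whole system is no more accurate than one correct worker.

A GAR is only a means of minimizing a loss, so we ask the question about the optimization itself. *Can SGD converge at the rate of averaging when the correct workers have a majority of one?* We answer for Lipschitz convex losses by determining the minimax rate for every $n>2f$. Byzantine workers add only $\lambda\psi$ to the variance $V/n$ of averaging, where $\lambda$ bounds the variance in one direction and

$$\psi=\log\frac{n}{n-2f}\le\log n .$$

**Related work.** Alistarh, Allen-Zhu and Li [1] use the history of each worker to optimize convex losses for every $n>2f$, assuming bounded noise. Momentum plays a similar role for smooth losses [14], and Shi et al. [19] give optimal complexities in terms of the total variance. These works multiply the Byzantine term by $V$, so their bounds do not improve with $n$ when $f/n$ is constant.

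Spectral filters replace $V$ by $\lambda$ in that term [2, 20, 23]. Those analyses concern smooth losses. They either keep $f/n$ away from $1/2$ or deteriorate polynomially in $n/(n-2f)$. Mean estimation near the breakdown point is studied in [7, 18]. Semi-verified methods [6, 15] tolerate a Byzantine majority, but need trusted data. To our knowledge, no earlier bound has the term $V/n$ and a dimension-free Byzantine term at $n=2f+1$ without trusted data. Table 1 compares the bounds.

Several of our tools are borrowed:

- Our filter is a variant of the multifilter of [9, 10]. Keeping filter weights across rounds appears in [13].
- Producing a short list and then selecting from it is the scheme of [6].
- Lemma 5 uses the PAC-Bayesian method of Catoni and Giulini [5].
- Our update builds on dual averaging [17], with a second-order correction in the spirit of [11].
- Comparing running sums with their median comes from [1].

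**Table 1.** Noise terms, up to constants. For a one-round rule, the term is the mean squared error. For an optimization method, it is the quantity $N$ in the rate $R\sqrt{(G^2+N)/T}$. The last column takes $n=2f+1$, $V=d$ and $\lambda=1$.

| Method | Noise assumption | Noise term | At $n=2f+1$ |
|---|---|---|---|
| Averaging ($f=0$) | second moments | $V/n$ | not resilient |
| AKSEL [4, Lemma 10] | second moments | $Vn^2/(n-2f)^2$ | $n^2d$ |
| Best one-round rule [18] | isotropic Gaussian | $V/(n-2f)+\lambda(f/n)^2(1+\psi)$ | $d+\log n$ |
| ByzantineSGD [1], up to logarithms | bounded | $V/n+V(f/n)^2$ | $d$ |
| **TALLY** | second moments | $V/n+\lambda\psi$ | $d/n+\log n$ |

**Contributions.** Under the assumptions of Section 2, and for $T\ge(3+\psi)^2$, we prove the following.

- TALLY has expected error $\mathcal O(R\sqrt{(G^2+V/n+\lambda\psi)/T})$ on Lipschitz convex losses, smooth or not (Theorem 8). No logarithm is hidden.
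- On a ball of sufficiently high dimension, this is optimal whenever it improves on the trivial bound $\mathcal O(GR)$ (Corollary 12).
- A batched version takes amortized time $\mathcal O(nd+n^{\mathcal O(1)})$ per round, at the cost of a factor about $n+\log T$ on $G^2$ (Corollary 9).
- The same variance term governs smooth non convex losses with bounded gradients (Corollary 10).
- Against an adversary that knows future samples, no algorithm can do better than $V/(n-2f)$ in place of $V/n$ (Theorem 13).

**Outline.** Sections 2 and 3 give the model and the background. Section 4 describes TALLY, Section 5 its guarantees and Section 6 the lower bounds. Section 7 concludes. The proofs are in the appendix.

## 2 Model

### 2.1 Distributed SGD

A server minimizes a loss $F$ over $K\subset\mathbb R^d$ in synchronous rounds $t=1,\dots,T$. In round $t$ it broadcasts $w_t\in K$. Worker $i$ draws a sample and obtains $\nabla_t+\xi_{i,t}$, where $\nabla_t$ is a subgradient of $F$ at $w_t$. The server receives $g_{i,t}$, which equals this vector if the worker is correct. We write

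$$Z_{i,t}=\sum_{\tau\le t}g_{i,\tau},\qquad \Xi_{i,t}=\sum_{\tau\le t}\xi_{i,\tau},\qquad g_t(p)=\sum_ip_ig_{i,t}.$$

The $\sigma$-field $\mathcal F_t$ contains everything that has happened by the end of round $t$, including the choices of the adversary.

### 2.2 Adversary

The adversary knows $F$, the algorithm, and all samples of the past and current rounds. It may corrupt workers at any time, up to $f$ in total, and it chooses their messages. It does not know the samples of later rounds. We denote by $H$ the set, possibly random, of workers that are never corrupted.

### 2.3 Assumptions

▶ **Assumption 1** (Breakdown point). $1\le f<n/2$.

▶ **Assumption 2** (Bounded domain and gradients). *$K$ is convex and compact, contains $0$, and lies in the ball of radius $R$ around $0$. The vector $\nabla_t$ is $\mathcal F_{t-1}$-measurable and $\|\nabla_t\|\le G$.*

▶ **Assumption 3** (Fresh noise with bounded variance). *Conditionally on $\mathcal F_{t-1}$, the vectors $\xi_{1,t},\dots,\xi_{n,t}$ are independent and centered, with $\mathbb E\|\xi_{i,t}\|^2\le V$ and $\mathbb E\langle\xi_{i,t},v\rangle^2\le\lambda\|v\|^2$ for all $v$.*

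We take $G>0$ and $0<\lambda\le V$. The server knows $T,f,R,G,V$ and $\lambda$. Noise with covariance $\sigma^2I$ has $V=d\sigma^2$ and $\lambda=\sigma^2$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3 Preliminaries

### 3.1 Weighted scatter

For points $Z_i$ and weights $a\in[0,1]^n$ with weighted mean $\bar Z$, let

$$S(a)=\sum_ia_i(Z_i-\bar Z)(Z_i-\bar Z)^\top .$$

If $\sum_i\delta_i=0$, then $\sum_i\delta_iZ_i=\sum_i\delta_i(Z_i-\bar Z)$. The Cauchy–Schwarz inequality then gives, for any $\Lambda>0$,

$$\|S(a)\|\le\Lambda\quad\Longrightarrow\quad\Big\|\sum_i\delta_iZ_i\Big\|^2\le\sum_i\frac{\Lambda}{a_i}\,\delta_i^2. \tag{1}$$

We use the conventions $\Lambda/0=\infty$ and $\infty\cdot0=0$.

### 3.2 Classical results

*Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

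*The Donsker–Varadhan inequality.* For probability measures $P,P_0$ and a $P$-integrable function $\phi$, we have $\mathbb E_P\phi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\phi$.

*The noiseless lower bound* [16, 22]. There is a $d_0(T)$ with the following property. In dimension $d\ge d_0(T)$, every randomized method making $T$ exact first-order queries has expected error at least $cGR/\sqrt T$ on some convex $G$-Lipschitz function on the ball of radius $R$.

## 4 The TALLY Algorithm

### 4.1 TALLY

The algorithm combines three procedures. All ties are broken by a fixed rule.

**Leader$(K,\eta)$.** After round $t$, this procedure receives the vectors $g_{i,t}$ and penalties $\Lambda_{i,t}\in[0,\infty]$, not all infinite. Let $x_1,\dots,x_t$ be its earlier outputs, and define

$$\Phi_t(p,z)=\sum_{\tau\le t}\Big(\langle g_\tau(p),x_\tau-z\rangle-\eta\|g_\tau(p)\|^2\Big)-\eta\sum_i\Lambda_{i,t}\,p_i^2-\frac{\|z\|^2}{2\eta}.$$

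For $t=0,1,\dots$, it maximizes $\Phi_t$ over probability vectors $p$ and points $z\in K$. It outputs the maximizing $z$ as $x_{t+1}$.

**Filter$(\Lambda,\beta)$**, where $\beta\in\{0,1\}^4$. The weights start at $a_i=1$ and are kept from round to round. After round $t$, let $S(a)$ be the scatter of the points $Z_{i,t}$. Repeat the following while $\sum_ia_i>n/3$ and $\|S(a)\|>\Lambda$.

1. Let $v$ be a top unit eigenvector of $S(a)$, and put $y_i=\langle Z_{i,t},v\rangle$. Let $y^-$ be the smallest number such that $\{i:y_i\le y^-\}$ has weight at least $n/6$. Let $y^+$ be the largest number such that $\{i:y_i\ge y^+\}$ has weight at least $n/6$.
2. *Cut.* If $n(y^+-y^-)^2\ge\Lambda$, read the next bit of $\beta$. If it is $0$, set $a_i=0$ whenever $y_i\le y^-$. If it is $1$, set $a_i=0$ whenever $y_i\ge y^+$.
3. *Trim.* Otherwise, let $s_i=\mathrm{dist}(y_i,[y^-,y^+])^2$ and $s_{\max}=\max_{i:a_i>0}s_i$. Replace each $a_i$ by $a_i(1-s_i/s_{\max})$.

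The filter *retires* if its total weight falls to $n/3$ or less. Less than $n/6$ of the weight lies below $y^-$, and less than $n/6$ lies above $y^+$, so $y^-\le y^+$. Every step sets a positive weight to zero, so there are at most $n$ steps in the whole execution. Every cut removes weight at least $n/6$, so four bits suffice.

**Referee.** Let $\kappa=1+\psi$ and $W=\sqrt{T(G^2+\lambda\kappa)}$. Before round $t$, this procedure is given a direction $v_t$ with $\|v_t\|\le1$, and it outputs $q_t\in[0,1]$.

After the round, it clips $\langle g_{i,t},v_t\rangle$ to $[-2W/\kappa,\,2W/\kappa]$ and calls the result $r_{i,t}$. Let $U_{i,t}=\sum_{\tau\le t}r_{i,\tau}$, and let $\mathrm{med}_t$ be the $\lceil n/2\rceil$-th smallest of these sums. The outputs $q_t$ are those of Leader$([0,1],1/W)$, run on the scalars $r_{i,t}$ with penalties

$$\Lambda_{i,t}=n\max_{0\le\tau\le t}(U_{i,\tau}-\mathrm{med}_\tau)^2.$$

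**Algorithm 1: TALLY.**

1. *Grouping.* If $f\le n/6$, form $3f$ disjoint groups of $b=\lfloor n/(3f)\rfloor$ workers. Treat each group average as one worker, and replace $(n,V,\lambda)$ by $(3f,V/b,\lambda/b)$ in everything that follows, including $\psi$.
2. *Candidates.* Let $J=\lceil\log_4T\rceil$ and $\omega_j=2^j\sqrt{T(G^2+V/n+\lambda)}$. Create one candidate for each *scale* $j\in\{0,\dots,J\}$ and each $\beta\in\{0,1\}^4$. It runs Filter$(n\omega_j^2,\beta)$, and Leader$(K,R/\omega_j)$ with penalties $n\omega_j^2/a_i$. Once its filter retires, it outputs $0$. Number the candidates $1,\dots,m$ by nondecreasing scale, and call their outputs $x^e_t$.
3. *Selection.* In round $t$, put $y_t^m=x_t^m$. For $e=m-1,\dots,1$, give the direction $(y_t^{e+1}-x_t^e)/(2R)$ to the $e$-th copy of Referee, obtain $q_t^e$, and put $y_t^e=x_t^e+q_t^e(y_t^{e+1}-x_t^e)$.
4. *Query.* Broadcast $w_t=y_t^1$, and pass the received gradients to all candidates and referees.
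5. After $T$ rounds, output $\bar w=\frac1T\sum_tw_t$.

### 4.2 Rationale

A natural design would filter the running sums and average the surviving workers. It is hard to control, because small groups of Byzantine workers can take turns doing damage before they are removed.

Leader avoids this difficulty. It finds the mixture of workers with the largest penalized regret, and moves to the point against which that regret is measured. The value $\max\Phi_t$ then never increases. Lowering a weight raises a penalty, which can only decrease this value, so the timing of removals is irrelevant.

At $n=2f+1$, the Byzantine workers can imitate a second group of correct workers, and the running sums need not reveal which group is real. The filter therefore follows all possibilities, through the bits $\beta$. The scales cover the event that heavy tails make the correct sums unusually spread out.

It remains to choose among the candidates. Comparing two candidates is a one-dimensional problem, in a direction fixed *before* the next samples are drawn. In that direction the noise has variance at most $\lambda$, rather than $V$. The margin $n-2f$ enters only here, through a median.

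### 4.3 Complexity

Let $K$ be a ball. As usual, we count eigenvector computations and convex quadratic programs in $\mathcal O(n)$ variables as exact operations of cost $n^{\mathcal O(1)}$.

The Gram matrices of the $g_{i,t}$ and of the $Z_{i,t}$ cost $\mathcal O(n^2d)$ per round, and all candidates share them. The proof of Lemma 4 shows that $\Phi_t$ is concave on its domain. The maximizing $z$ lies in the span of the $Z_{i,t}$, so Leader solves a program in at most $2n$ variables. Forming the outputs and the inner products costs $\mathcal O(nd)$ per candidate. A round therefore costs

$$\mathcal O\big(n^2d+(nd+n^{\mathcal O(1)})\log T\big).$$

Each worker computes one gradient per round, as in ordinary SGD.

## 5 Theoretical Guarantees of TALLY

Assumptions 1–3 hold throughout this section. Lemmas 4–7 concern the system obtained after grouping.

### 5.1 Regret against every mixture of workers

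▶ **Lemma 4.** *Suppose that the penalties are nondecreasing in $t$, and that for all $t$*

$$\Big\|\sum_i\delta_iZ_{i,t}\Big\|^2\le\sum_i\Lambda_{i,t}\delta_i^2\quad\text{whenever }\sum_i\delta_i=0. \tag{2}$$

*Then, for every probability vector $p$ and every $z\in K$, the outputs of Leader satisfy*

$$\sum_t\langle g_t(p),x_t-z\rangle\le\frac{\|z\|^2}{2\eta}+\eta\sum_t\|g_t(p)\|^2+\eta\sum_i\Lambda_{i,T}\,p_i^2 .$$

The lemma is deterministic, so $p$ may be chosen after the execution.

### 5.2 Byzantine resilience of the candidates

The accumulated noises of different workers are not independent, since each worker influences the later query points. Most of them are nevertheless spectrally bounded.

▶ **Lemma 5.** *Let $X_i=(\Xi_{i,T},\xi_{i,1},\dots,\xi_{i,T})\in\mathbb R^{d(T+1)}$. There is a random variable $\theta\ge0$ with $\mathbb E\theta\le CT(n\lambda+V)$ such that, almost surely, some $u\in[0,1]^n$ satisfies*

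$$\sum_iu_i\ge0.95\,n\qquad\text{and}\qquad\sum_iu_iX_iX_i^\top\preceq\theta I .$$

For a candidate $e$, define $Y_e\ge0$ by $Y_e^2=\frac3n\sum_i\big(\sum_t\langle\xi_{i,t},x^e_t\rangle\big)^2$. Orthogonality of martingale increments gives $\mathbb EY_e^2\le3\lambda TR^2$.

▶ **Lemma 6.** *For each scale $j$, there is an event $\mathcal E_j$ of probability at least $1-C4^{-j}$ on which some candidate $e$ of scale $j$ satisfies*

$$\max_{z\in K}\sum_t\langle\nabla_t,x_t^e-z\rangle\le14R\omega_j+Y_e .$$

### 5.3 Byzantine resilience of the selection

▶ **Lemma 7.** *Let $T\ge\kappa^2$, and let the directions $v_t$ be $\mathcal F_{t-1}$-measurable. Let $A$ be the positive part of $\max_{q\in[0,1]}\sum_t\langle\nabla_t,v_t\rangle(q_t-q)$, where the $q_t$ are the outputs of Referee. Then $\mathbb EA^2\le CW^2$.*

### 5.4 Convergence for convex losses

From now on, the parameters are those of the original system, and

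$$\Gamma=G^2+\frac Vn+\lambda\log\frac n{n-2f}.$$

▶ **Theorem 8.** *Under Assumptions 1–3, if $T\ge(3+\psi)^2$, then TALLY satisfies*

$$\mathbb E\max_{z\in K}\sum_{t=1}^T\langle\nabla_t,w_t-z\rangle\le CR\sqrt{\Gamma T}. \tag{3}$$

*This holds for any sequence $\nabla_t$ allowed by Assumption 2. If $\nabla_t$ is a subgradient at $w_t$ of a convex loss $F$, then*

$$\mathbb EF(\bar w)-\min_KF\le CR\sqrt{\Gamma/T}.$$

Batching makes the running time linear in $nd$ when $d$ is large.

▶ **Corollary 9.** *Let $F$ be convex and $K$ a ball. Suppose that the law of each worker's sampled gradient depends only on the query point. Let $B=n+\lceil\log T\rceil$, and suppose that $T/B$ is an integer at least $(3+\psi)^2$. Query each point for $B$ rounds, and run TALLY on the workers' block averages. The amortized time per round is $\mathcal O(nd+n^{\mathcal O(1)})$, and the expected error is at most*

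$$CR\sqrt{(BG^2+V/n+\lambda\psi)/T}.$$

For covariance $\sigma^2I$ and $d\ge n\log n+nBG^2/\sigma^2$, this error is $\mathcal O(R\sigma\sqrt{d/(nT)})$. If $d$ also exceeds a fixed polynomial in $n$, we obtain at once amortized time $\mathcal O(nd)$, the breakdown point $n>2f$ and the convergence rate of averaging.

### 5.5 Convergence for non convex losses

Since (3) is a regret bound, it can be used in the online-to-non-convex conversion of Cutkosky, Mehta and Orabona [8].

▶ **Corollary 10.** *Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth, with $\|\nabla F\|\le G$ and initial suboptimality at most $\Delta$. Under Assumptions 1 and 3, for every $\epsilon>0$, the server can find a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ in*

$$\mathcal O\Big(\big(1+L\Delta/\epsilon^2\big)\big(\Gamma/\epsilon^2+(3+\psi)^2\big)\Big)$$

*rounds.*

## 6 Lower Bounds

In this section, $K$ is the ball of radius $R$, $d\ge V/\lambda$, $1\le f<n/2$ and $T\ge(3+\psi)^2$. Algorithms output a point of $K$. They may be randomized and may use unlimited computation.

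▶ **Theorem 11.** *For every algorithm, there are a linear $G$-Lipschitz loss, a noise satisfying Assumption 3 and an adversary as in Section 2.2 for which the expected error is at least*

$$cR\min\Big\{G,\sqrt{(V/n+\lambda\psi)/T}\Big\}.$$

We combine this with Theorem 8, the trivial upper bound $2GR$ and the noiseless lower bound of Section 3.2.

▶ **Corollary 12.** *If moreover $d\ge d_0(T)$, the minimax expected error over convex $G$-Lipschitz losses is $\Theta\big(R\min\{G,\sqrt{\Gamma/T}\}\big)$.*

The last result shows that Theorem 8 depends on the order of events. Its proof adapts the posterior symmetrization of Peng and Neykov [18].

▶ **Theorem 13.** *Suppose that the adversary knows the samples of all rounds in advance. Then every algorithm has expected error at least*

$$cR\min\Big\{G,\sqrt{V/((n-2f)T)}\Big\}$$

*on some linear $G$-Lipschitz loss with noise $\mathcal N(0,(V/d)I)$.*

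## 7 Concluding Remarks

**Summary.** We determined the high-dimensional minimax rate of Byzantine SGD for Lipschitz convex losses, under second moment assumptions and for every honest majority. The polynomial loss that one-round rules suffer near the breakdown point is not inherent to optimization. What remains is an additive variance $\lambda\log\frac n{n-2f}$.

**Discussion.** Our model assumes that all correct workers estimate the same gradient, and that the server knows the bounds of Section 2.3. We have not evaluated TALLY empirically. The constants in the analysis are very large, although the algorithm does not use them. Our lower bound for the term $\lambda\psi$ uses heavy tails, and smaller terms are possible for small $f/n$ under bounded noise [1]. We leave open whether time $\mathcal O(nd)$ per round is possible without inflating $G^2$.

## References

1. D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.
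2. Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. *ICML*, 2025.
3. P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
4. A. Boussetta, E.-M. El-Mhamdi, R. Guerraoui, A. Maurer, S. Rouault. AKSEL: Fast Byzantine SGD. *OPODIS*, 2020.
5. O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
6. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
7. H. Chen, D. N. Sridharan, D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. *SODA*, 2025.
8. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
9. I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. *NeurIPS*, 2020.
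10. I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
11. T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
12. P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1), 1964.
13. D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. arXiv:2310.15932, 2023.
14. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
15. W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.
16. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.
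18. T. Peng, M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.
19. Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
20. L. Su, J. Xu. Securing distributed gradient descent in high dimensional statistical learning. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 3(1), 2019.
21. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.
22. B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
23. B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates. *AISTATS*, 2023.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4

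The function $\Phi_t$ is a quadratic polynomial on the compact convex set where it is finite. Let $(p_t,x_{t+1})$ be its maximizer, and expand it at a feasible point $(p,z)=(p_t+\delta,\,x_{t+1}+v)$. The first-order term is nonpositive by optimality. The second-order term is

$$-\Big\langle\sum_i\delta_iZ_{i,t},v\Big\rangle-\eta\sum_{\tau\le t}\|g_\tau(\delta)\|^2-\eta\sum_i\Lambda_{i,t}\delta_i^2-\frac{\|v\|^2}{2\eta}.$$

By (2) and the inequality $|\langle y,v\rangle|\le\eta\|y\|^2+\|v\|^2/(4\eta)$, this is at most $-\|v\|^2/(4\eta)$. Hence, for all $(p,z)$,

$$\Phi_t(p,z)\le\max\Phi_t-\frac{\|z-x_{t+1}\|^2}{4\eta}.$$

The penalties do not decrease, so

$$\begin{aligned}\Phi_{t+1}(p,z)&\le\Phi_t(p,z)+\langle g_{t+1}(p),x_{t+1}-z\rangle-\eta\|g_{t+1}(p)\|^2\\&\le\Phi_t(p,z)+\frac{\|z-x_{t+1}\|^2}{4\eta}\le\max\Phi_t .\end{aligned}$$

Thus $\max\Phi_T\le\max\Phi_0\le0$, which is the claim. ◀

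### A.2 Proof of Lemma 5

The vector $X_i$ is the final value of a martingale $X_{i,t}$, whose $t$-th increment contains $\xi_{i,t}$ in two blocks. The conditional covariance $\Sigma_{i,t}$ of this increment has norm at most $2\lambda$ and trace at most $2V$. If $n<40$, take $u_i=1$ and $\theta=\sum_i\|X_i\|^2$.

Now let $n\ge40$ and $s^2=2T(\lambda+V/n)$. For a fixed vector $y$, define

$$M_t(y)=\prod_{i=1}^n\Big(1+\frac{\langle X_{i,t},y\rangle^2}{s^2}\Big)\exp\Big(-\sum_{\tau\le t}\frac{y^\top\Sigma_{i,\tau}y}{s^2}\Big).$$

We have

$$\begin{aligned}\mathbb E\Big[1+\frac{\langle X_{i,t},y\rangle^2}{s^2}\,\Big|\,\mathcal F_{t-1}\Big]&=1+\frac{\langle X_{i,t-1},y\rangle^2+y^\top\Sigma_{i,t}y}{s^2}\\&\le\Big(1+\frac{\langle X_{i,t-1},y\rangle^2}{s^2}\Big)e^{y^\top\Sigma_{i,t}y/s^2}.\end{aligned}$$

The $n$ factors are conditionally independent, so $M_t(y)$ is a supermartingale. Let $M$ be the average of $M_T(y)$ over $y\sim P_0=\mathcal N(0,I/n)$. Then $\mathbb EM\le1$.

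Fix an outcome with $M<\infty$, and any matrix $Y\succeq0$ of trace $1$. Put $P=\mathcal N(0,Y+I/n)$. We use three facts.

- $\mathrm{KL}(P\|P_0)=\frac12\big(n-\log\det(I+nY)\big)\le n/2$.
- $\mathbb E_P\sum_{i,t}y^\top\Sigma_{i,t}y\le nT(2\lambda+2V/n)=ns^2$.
- Under $P$, the variable $\langle X_i,y\rangle$ is a centered Gaussian of variance at least $X_i^\top YX_i$. Its square is therefore at least $X_i^\top YX_i/4$ with probability at least $1/2$.

Applying the Donsker–Varadhan inequality to $\log M_T(y)$ gives

$$\sum_i\log\Big(1+\frac{X_i^\top YX_i}{4s^2}\Big)\le3n+2\log M .$$

The summands are nonnegative. So at least $0.95n$ of them are at most $60+(40/n)\log M$, and the corresponding indices satisfy $X_i^\top YX_i\le4e^{60}s^2M^{40/n}$.

Put $\theta=4e^{60}ns^2M^{40/n}$. We have shown that for every $Y$ there is a $u\in[0,1]^n$ with $\sum_iu_i\ge0.95n$ and $\sum_iu_iX_i^\top YX_i\le\theta$. The last expression is bilinear in $(u,Y)$, and both variables range over compact convex sets. By the minimax theorem [21], one $u$ works for all $Y$. This is the required matrix inequality. Finally, $\mathbb EM^{40/n}\le1$ by Jensen's inequality. ◀

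### A.3 Proof of Lemma 6

Write $\omega=\omega_j$ and $\Lambda=n\omega^2$. Take $\theta$ and $u$ from Lemma 5, and set $u_i=0$ outside $H$. Then $\sum_iu_i>0.45n$. We call $h=\sum_iu_ia_i$ the *correct weight*.

**The guided filter.** For a filtering step in round $t$ with direction $v$, let $\mu=\langle\sum_{\tau\le t}\nabla_\tau,v\rangle$. Consider the filter that, at each cut, removes the upper tail if $\mu\le(y^-+y^+)/2$, and the lower tail otherwise. It is adapted to $(\mathcal F_t)$. On every outcome it coincides with the filter of some candidate $e$ of scale $j$.

**One step.** Let $D$ be the total weight removed by a step of the guided filter, and put

$$\Theta=\sum_iu_i(y_i-\mu)^2=\sum_iu_i\langle\Xi_{i,t},v\rangle^2 .$$

We claim that, if $h>n/3$ before the step, then

$$h\text{ decreases by at most }56\,D\,\Theta/\Lambda. \tag{4}$$

In a cut, every removed point is at distance at least $(y^+-y^-)/2$ from $\mu$. So $h$ decreases by at most $4\Theta/(y^+-y^-)^2\le4n\Theta/\Lambda$. Since $D\ge n/6$, this proves (4).

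In a trim, let $y^0=(y^-+y^+)/2$. A weighted sum of squares is smallest around the weighted mean, so

$$\Lambda<\sum_ia_i(y_i-y^0)^2\le2\sum_ia_is_i+\frac n2(y^+-y^-)^2<2\sum_ia_is_i+\frac\Lambda2 .$$

Hence $D=\sum_ia_is_i/s_{\max}>\Lambda/(4s_{\max})$.

If $\mu>y^+$, the points with $y_i\le y^+$ carry correct weight more than $n/3-n/6$, so $(\mu-y^+)^2\le6\Theta/n$. The case $\mu<y^-$ is symmetric. In all cases $\mathrm{dist}(\mu,[y^-,y^+])^2\le6\Theta/n$, and so $s_i\le2(y_i-\mu)^2+12\Theta/n$. Thus $h$ decreases by

$$\sum_iu_ia_is_i/s_{\max}\le14\Theta/s_{\max}\le56D\Theta/\Lambda .$$

**All steps.** Index the steps of the guided filter by $k$, with rounds $t_k$, directions $v_k$ and quantities $D_k,\Theta_k$. Then $\sum_kD_k\le n$. Lemma 5 concerns only the final time, so we write

$$\Theta_k\le2\theta+2N_k,\qquad N_k=\sum_{i=1}^n\langle\Xi_{i,T}-\Xi_{i,t_k},v_k\rangle^2 .$$

The steps made in round $t$, together with their $D_k$ and $v_k$, are determined by $\mathcal F_t$. For each of them, Assumption 3 gives $\mathbb E[N_k\mid\mathcal F_t]\le n\lambda T$. Therefore $\mathbb E\sum_kD_kN_k\le n^2\lambda T$. Define

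$$\mathcal E_j=\Big\{\theta+\frac1n\sum_kD_kN_k\le\frac\Lambda{1120}\Big\}.$$

By Markov's inequality, its complement has probability at most $CT(n\lambda+V)/\Lambda\le C4^{-j}$.

On $\mathcal E_j$ we have $56\sum_kD_k\Theta_k/\Lambda\le n/10$. By (4) and induction on $k$, the correct weight always exceeds $0.35n>n/3$. In particular, the filter of candidate $e$ never retires.

**Regret.** We work on $\mathcal E_j$. By (1), the penalties $\Lambda/a_i$ satisfy (2), and they are nondecreasing. Using the final weights, put $p_i=u_ia_i/h$. This is a probability vector supported in $H$. Summing over its support, each of

$$\sum_ip_i^2,\qquad\sum_ip_i^2/a_i,\qquad\sum_ip_i^2/u_i$$

is at most $1/h\le3/n$. By Cauchy–Schwarz and $\theta\le\Lambda$,

$$\Big\|\sum_ip_i\Xi_{i,T}\Big\|^2+\sum_t\Big\|\sum_ip_i\xi_{i,t}\Big\|^2=\Big\|\sum_ip_iX_i\Big\|^2\le\frac{3\theta}n\le3\omega^2 .$$

It follows that $\sum_t\|g_t(p)\|^2\le2TG^2+6\omega^2\le8\omega^2$. Lemma 4 with $\eta=R/\omega$ now gives

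$$\sum_t\langle g_t(p),x^e_t-z\rangle\le\big(\tfrac12+8+3\big)R\omega .$$

Finally,

$$\sum_t\langle\nabla_t-g_t(p),x_t^e-z\rangle=\Big\langle\sum_ip_i\Xi_{i,T},z\Big\rangle-\sum_ip_i\sum_t\langle\xi_{i,t},x_t^e\rangle\le\sqrt3R\omega+Y_e .$$

Adding the last two bounds proves the lemma. ◀

### A.4 Proof of Lemma 7

Let $\ell_t=\langle\nabla_t,v_t\rangle$ and $\zeta_{i,t}=\langle\xi_{i,t},v_t\rangle$. For every worker, let $r^\circ_{i,t}$ be the clipped value of $\ell_t+\zeta_{i,t}$. Thus $r_{i,t}=r^\circ_{i,t}$ for $i\in H$.

**One worker.** Since $T\ge\kappa^2$, we have $|\ell_t|\le G\le W/\kappa$. Hence $|r^\circ_{i,t}-\ell_t|\le|\zeta_{i,t}|$. Moreover, clipping changes $\ell_t+\zeta_{i,t}$ by at most

$$(|\zeta_{i,t}|-W/\kappa)_+\le\kappa\zeta_{i,t}^2/(4W).$$

So $r^\circ_{i,t}-\ell_t$ is the sum of a conditional mean and a martingale increment. The absolute values of the conditional means sum to at most $T\kappa\lambda/(4W)\le W/4$. The increments have absolute value at most $4W/\kappa$ and conditional variance at most $\lambda$.

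Put $\alpha=\kappa/(4W)$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $\alpha^2\lambda T\le\kappa/16$. Apply Ville's inequality to the exponential supermartingales with parameters $\pm\alpha$. For $E_i=\max_t\big|\sum_{\tau\le t}(r^\circ_{i,\tau}-\ell_\tau)\big|$ and $x>0$, this gives

$$\Pr\big[E_i\ge W/2+4Wx/\kappa\big]\le2e^{-x}. \tag{5}$$

**The median.** Let $E_*=\max_t|\mathrm{med}_t-\sum_{\tau\le t}\ell_\tau|$. If $E_*\ge y$, then at least $n/2-f$ workers have $E_i\ge y$. By (5) and Markov's inequality,

$$\Pr\big[E_*\ge W/2+4Wx/\kappa\big]\le4e^{\psi-x}.$$

Since $\kappa=1+\psi$, both $E_i$ and $E_*$ have $L^4$ norm at most $CW$.

**Regret.** The penalties of Referee are nondecreasing. They satisfy (2), because $\sum_i\delta_i=0$ implies

$$\Big(\sum_i\delta_iU_{i,t}\Big)^2\le n\sum_i\delta_i^2(U_{i,t}-\mathrm{med}_t)^2 .$$

Apply Lemma 4 with $p$ uniform on $H$, so that $p_i\le2/n$. For $i\in H$ we have $\Lambda_{i,T}\le n(E_i+E_*)^2$. Replacing the reported losses by $\ell_t$, we obtain

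$$A\le\frac W2+\frac2{nW}\sum_{i,t}(r^\circ_{i,t})^2+\frac4{nW}\sum_i(E_i+E_*)^2+\frac2n\sum_i\Big(\Big|\sum_t(r^\circ_{i,t}-\ell_t)q_t\Big|+E_i\Big).$$

All sums over $i$ range over the $n$ workers. It remains to show that each term has $L^2$ norm at most $CW$.

For the third term, this follows from the $L^4$ bounds. For the fourth, it follows from the decomposition into conditional means and increments, because $q_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable.

For the second, $(r^\circ_{i,t})^2$ is at most $4W^2$, and its conditional mean is at most $G^2+\lambda\le W^2/T$. Expanding the square gives $\mathbb E\big(\sum_t(r^\circ_{i,t})^2\big)^2\le4W^4+W^4$. ◀

### A.5 Proof of Theorem 8

We first work with the system after grouping, and suppose that $T\ge\kappa^2$. Let $A_e$ be the quantity of Lemma 7 for the $e$-th referee, and put $A_m=0$. Comparing with $q=0$ and $q=1$ gives, for $e<m$,

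$$\sum_t\langle\nabla_t,y_t^e-x_t^e\rangle\le2RA_e,\qquad\sum_t\langle\nabla_t,y_t^e-y_t^{e+1}\rangle\le2RA_e .$$

Hence $\sum_t\langle\nabla_t,w_t-x_t^e\rangle\le2R\sum_{e'\le e}A_{e'}$ for every $e$.

Let $j^*$ be the first scale for which $\mathcal E_j$ occurs, or $J+1$ if there is none. Then $\Pr[j^*\ge j]\le C4^{-j}$. Writing $j(e)$ for the scale of $e$, Lemma 6 yields

$$\max_{z\in K}\sum_t\langle\nabla_t,w_t-z\rangle\le14R\,2^{j^*}\omega_0+\sum_e\mathbf 1\{j^*\ge j(e)\}\,(2RA_e+Y_e).$$

This also holds when $j^*=J+1$, because the left side is at most $2GRT\le R\,2^{J+1}\omega_0$.

We have $\mathbb E2^{j^*}\le C$. By Cauchy–Schwarz, the $e$-th summand has expectation at most $C2^{-j(e)}RW$. There are 16 candidates per scale, so the expected regret is at most

$$CR(\omega_0+W)\le CR\sqrt{T(G^2+V/n+\lambda\kappa)}. \tag{6}$$

We now return to the original parameters. If $f>n/6$, there is no grouping. Then $\psi>\log(3/2)$, so $\kappa\le4\psi$, and (6) gives (3).

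If $f\le n/6$, then $b\ge n/(6f)$. At most $f$ of the $3f$ groups ever contain a corrupted worker. The group averages of the noise satisfy Assumption 3 with $V/b$ and $\lambda/b$. For the grouped system, $\kappa=1+\log3<3$. The parenthesis in (6) is therefore at most $G^2+2V/n+18\lambda f/n$, and (3) follows from $2f/n\le\psi$.

In both cases, $T\ge(3+\psi)^2$ ensures $T\ge\kappa^2$. Finally, convexity gives $F(\bar w)-F(z)\le\frac1T\sum_t\langle\nabla_t,w_t-z\rangle$. ◀

### A.6 Proofs of Corollaries 9 and 10

For Corollary 9, the block averages satisfy Assumption 3 with $V/B$ and $\lambda/B$. Theorem 8 with $T/B$ rounds gives the error bound. Forming the averages costs $\mathcal O(nd)$ per round, and the cost of Section 4.3 is paid once every $B$ rounds. ◀

For Corollary 10, let $C$ be the constant in (3). Put

$$T_0=\lceil16C^2\Gamma/\epsilon^2+(3+\psi)^2\rceil,\qquad\rho=\frac{\epsilon}{LT_0}.$$

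An epoch starts at a point $z_0$ and runs a new copy of TALLY for $T_0$ rounds on the ball of radius $\rho$. In round $t$, the workers are queried at $z_{t-1}$, so that $\nabla_t=\nabla F(z_{t-1})$. The server then sets $z_t=z_{t-1}+w_t$.

Let $\mathcal R$ be the regret of the epoch. Conditionally on the past, (3) gives $\mathbb E\mathcal R\le\rho T_0\epsilon/4$. Using smoothness twice,

$$\begin{aligned}F(z_{T_0})-F(z_0)&\le\mathcal R-\rho\Big\|\sum_t\nabla_t\Big\|+\frac{LT_0\rho^2}2\\&\le\mathcal R-\rho T_0\|\nabla F(z_0)\|+\frac{L\rho^2T_0^2}2 .\end{aligned}$$

The expected decrease in an epoch is thus at least $\frac\epsilon L\big(\mathbb E\|\nabla F(z_0)\|-\frac{3\epsilon}4\big)$. Run $1+\lfloor4L\Delta/\epsilon^2\rfloor$ consecutive epochs, and output the starting point of a uniformly random one. The total decrease is at most $\Delta$, so $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. ◀

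## B Proofs of the Lower Bounds

All losses are of the form $F(w)=\langle\mu,w\rangle$ with $\|\mu\|=a\le G$. The error of an output $\hat w$ is $aR+\langle\mu,\hat w\rangle\ge0$. The messages do not depend on the query points.

### B.1 A Gaussian instance

Let $\mu$ be uniform on $\{\pm a/\sqrt d\}^d$, and let the noise be $\mathcal N(0,(V/d)I)$. Assumption 3 holds because $d\ge V/\lambda$. Given a number $N$ of samples, take $a=\min\{G,\frac14\sqrt{V/N}\}$ and $\rho=a\sqrt{N/V}\le1/4$.

In each coordinate, a sufficient statistic is $y=\rho s+\gamma$, where $s$ is the sign of that coordinate of $\mu$ and $\gamma$ is standard normal. We have $\mathbb E[s\mid y]=\tanh(\rho y)$, whose second moment is at most $\rho^2(1+\rho^2)<1/15$. Therefore

$$\mathbb E\big\|\mathbb E[\mu\mid N\text{ samples}]\big\|^2\le a^2/15. \tag{7}$$

### B.2 Proof of Theorem 11

It suffices to treat the two terms separately.

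**The term $V/n$.** Use the Gaussian instance with $N=nT$ and no corruption. By (7), the average error is at least $aR(1-1/\sqrt{15})$.

**The term $\lambda\psi$.** We use a two-point argument in the contamination model of Huber [12]. Put

$$\delta=e^{-\psi}=1-\frac{2f}n,\qquad\varepsilon=\frac{1-\delta^{1/16}}2,\qquad q=\frac{1-2\varepsilon}{1-\varepsilon},\qquad\pi=1-q^{1/T}.$$

Since $1/q=(1+e^{\psi/16})/2\ge e^{\psi/32}$ and $T\ge\psi$, we have $\pi\ge\psi/(64T)$. Let $a=\min\{G,\sqrt{\lambda\psi/(64T)}\}$.

In instance $\pm$, each sampled gradient equals $\pm(a/\pi)e_1$ with probability $\pi$, and $0$ otherwise. Its mean is $\mu=\pm ae_1$, and its total variance is at most $a^2/\pi\le\lambda\le V$. A correct worker is *silent*, meaning that it sends $0$ in every round, with probability $q$.

The adversary marks each worker independently with probability $\varepsilon$. If at most $f$ workers are marked, it corrupts them; otherwise it corrupts nobody. A corrupted worker sends an independent sequence drawn from the opposite instance, conditioned on not being silent.

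Consider the ideal experiment in which all marked workers are corrupted. Because $(1-\varepsilon)(1-q)=\varepsilon$, each worker is independently positive, negative or silent, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$. The transcript therefore has the same law $Q$ in both instances.

Let $N_+$ and $N_-$ count the positive and the negative workers. We claim that $Q(N_\pm>f)\le1/4$. If $\psi<3$, Markov's inequality bounds this probability by

$$\frac{n\varepsilon}f=\frac{1-\delta^{1/16}}{1-\delta}\le\frac{1+\psi}{16}\le\frac14 .$$

If $\psi\ge3$, Chebyshev's inequality and $1/n\le\delta$ bound it by

$$\frac1{n(\delta^{1/16}-\delta)^2}\le\frac{\delta^{7/8}}{(1-\delta^{15/16})^2}\le\frac14 .$$

So the event $\{N_+\le f,\ N_-\le f\}$ has $Q$-probability at least $1/2$. On this event, the real and the ideal experiments agree in both instances. The two errors of any output sum to $2aR$. Hence one instance has expected error at least $aR/2$. ◀

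### B.3 Proof of Theorem 13

Split the workers into sets $I_0,I_1,I_2$ of sizes $n-2f$, $f$ and $f$. Use the Gaussian instance with $N=(n-2f)T$.

Draw $\mu$, and let the workers of $I_0\cup I_1$ sample with mean $\mu$. Given the $N$ samples of $I_0$, draw $\mu'$ independently from the posterior law of $\mu$. Let the workers of $I_2$ sample with mean $\mu'$.

An adversary that knows the samples of $I_0$ in advance can produce this transcript when the true gradient is $\mu$ and $I_2$ is Byzantine. The joint law is invariant under exchanging $(\mu,I_1)$ with $(\mu',I_2)$. So such an adversary can also produce it when the true gradient is $\mu'$ and $I_1$ is Byzantine.

Given the samples of $I_0$, the vectors $\mu$ and $\mu'$ are independent and have the same law. By (7), $\mathbb E\langle\mu,\mu'\rangle\le a^2/15$. The average of the two expected errors is therefore

$$aR+\tfrac12\mathbb E\langle\mu+\mu',\hat w\rangle\ge aR-\tfrac R2\sqrt{2a^2+2a^2/15}\ge\frac{aR}4 .$$

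At least one of the two settings has average error at least $aR/4$, and so does some fixed value of the true gradient. ◀
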